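\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\st}{\text{s.t.}}
\newcommand{\FMC}{F_{\mathrm{McC}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\rk}{rk}

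\begin{document}

\title[Near-optimal mixed-integer approximations]{Near-optimal mixed-integer approximations of robust optimization problems with mixed-integer adjustments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kronqvist, Li and Rolfes bound weakly connected adjustable robust problems with $l$ binary adjustments from above by a single-level mixed-integer program (MIP). We strengthen their theorem to an approximation guarantee that is optimal up to a universal constant. For every $K$ we construct, in time polynomial in $K$ and the input size, a single-level MIP with $Kl$ binary variables that is never weaker than theirs and has error at most $20\gamma_K(M)$. Here $M$ is the matrix that couples the uncertainty to the dual variables, and $\gamma_K(M)$ is given by rescaled singular values. For every nonzero $M$ and every $K$, no mixed-integer convex formulation with $Kl$ integer variables, of any size, can guarantee the error $\gamma_K(M)/85$. The proof extends Grothendieck's factorization theorem from norms to covering radii. If the construction time is not restricted, we determine the best possible error exactly for every polytopal uncertainty set.
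\end{abstract}

\maketitle

\section{Introduction}

Many planning decisions have to be made before all data are known, and can be partly corrected afterwards. Adjustable robust optimization (ARO), introduced in \cite{Ben04}, models this by three levels: a plan is chosen, an adversary selects a scenario, and the plan is adjusted. If the adjustment involves discrete choices, such as the operating mode of a battery, the problem is $\Sigma_3^p$-hard \cite{GLW22}. A compact exact reformulation as a mixed-integer program (MIP) is then not to be expected, and one asks how accurate a single-level MIP of a given size can be.

Two kinds of approximation are relevant here. The first is finite adaptability \cite{BC10}, in which $K$ adjustments are prepared in advance. We refer to \cite{HKW15,SGW20} for solution methods and to \cite{BD16,PH16} for adaptive partitions of the uncertainty set. Convergence for $K\to\infty$ under a continuity assumption is proved in \cite{KMM23}, and \cite{Kur24} bounds the number of policies needed for pure integer adjustments. Recently, Rezaei, Wei and Han \cite{RWH26} obtained the rate $O(K^{-\alpha/|I|})$ for $|I|$ uncertain parameters and convex, strictly feasible adjustment problems with $\alpha$-H\"older data.

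The second kind dualizes the adjustment problem and relaxes the bilinear terms that arise, see \cite{AD21} for continuous adjustments. Kronqvist, Li and Rolfes \cite{KLR23} take this route for mixed-integer adjustments. They consider weakly connected problems, in which the upper levels enter only through right-hand sides, and assume bounds on the dual variables. Their main result \cite[Theorem~2]{KLR23} is that McCormick envelopes \cite{McC76} lead to a single-level MIP whose value is an upper bound. They observe exactness when the lower and upper dual bounds coincide, give no error estimate otherwise, and leave better approximations of the bilinear term as a question for further work.

The present article answers this question. We take $K$ copies of their relaxation and add one inequality to each. The resulting MIP is at least as tight as theirs, can be built in polynomial time, and has error at most $20\gamma_K(M)$, where $\gamma_K(M)$ is an explicit spectral quantity of the coupling matrix $M$. This gives the rate $K^{-1/\rk M}$, with the rank in place of the dimension and with binary adjustments allowed. For dense couplings it gives a rate that depends on neither the rank nor the dimension. Moreover, for \emph{each} $M$ and \emph{each} $K$ the guarantee is optimal up to a universal factor. The comparison is with all mixed-integer convex formulations of the worst-case cost that have the same number of integer variables, whether or not they come from decision rules or partitions.

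Several ingredients are known. Bounding a Lipschitz function through its values on a net is classical, and a priori guarantees for scenario reduction under discrete cost uncertainty appear in \cite{GK23}. Grids on a low-rank part of a matrix were used by Frieze and Kannan \cite{FK99}. The expression for the covering radii of an ellipsoid goes back to \cite{GKS87}. Our lower bound on the number of integer variables uses the parity argument behind the midpoint lemma of \cite{LVZ22}. The main new tool is Theorem~\ref{Thm:Groth}, which shows that after a diagonal rescaling the ellipsoidal estimate is sharp for every operator from $\ell_\infty^n$ to $\ell_1^m$. For $K=1$ this is Grothendieck's factorization theorem, see \cite{Pis12}. We are not aware of an earlier statement for general $K$.

The article is organized in four further sections. Section~\ref{Sec:MIP} contains the setting, the new MIP and the main result, Theorem~\ref{Thm:main}. The lower bounds and a characterization of exactness follow in Section~\ref{Sec:opt}. Section~\ref{Sec:power} specializes the guarantee to the power system model of \cite{KLR23}, and Section~\ref{Sec:concl} concludes.

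\section{A MIP approach with error guarantees for MIP adjustments}\label{Sec:MIP}

Let $\Xcal$ and $\Omega\subseteq\R^I$ be nonempty polytopes, given by linear systems. We study
\begin{equation}\label{Prob:ARO}
 \min_{x\in\Xcal}G(x)+F(x),\qquad F(x)\coloneqq\max_{h\in\Omega}\varphi(x,h),\qquad
 \varphi(x,h)\coloneqq\min_{y\in\Ycal(x,h)}c^\top y .
\end{equation}
Following \cite{KLR23}, the problem is \emph{weakly connected} if the sets $\Ycal(x,h)$, which are assumed to be bounded, have the form
\[
 \Ycal(x,h)=\{y\in Y: By\ge B_xx+B_hh+b_0\},\qquad
 Y=\{y\in\R^{n_c}\times\{0,1\}^l: A'y\ge b'\}\neq\emptyset .
\]
The rows of $B$ are indexed by $J$. Fix a binary assignment that occurs in $Y$, and let $Ay\ge b$ consist of $A'y\ge b'$ and the constraints that fix it. The third level is then a linear program with dual
\begin{equation}\label{Prob:dual}
 \max\{b^\top\alpha+(B_xx+B_hh+b_0)^\top\beta:\ A^\top\alpha+B^\top\beta=c,\ \alpha,\beta\ge0\},
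\end{equation}
and $\varphi(x,h)$ is the smallest of these values over all assignments. We use Assumption~1 of \cite{KLR23} in the following form.

\begin{assumption}\label{Ass}
Vectors $h^-\le h^+$ and $0\le\beta^-\le\beta^+$ are given such that $\Omega\subseteq[h^-,h^+]$, and restricting $\beta$ to $\Bcal\coloneqq[\beta^-,\beta^+]$ in \eqref{Prob:dual} leaves $\varphi(x,h)$ unchanged for all $x\in\Xcal$, $h\in\Omega$.
\end{assumption}

Let $w_+,w_-\ge0$ denote the positive and negative parts of a vector $w$, and put
\[
 \psi(w)\coloneqq\max_{\beta\in\Bcal}\beta^\top w=(\beta^+)^\top w_+-(\beta^-)^\top w_-,
 \qquad \sigma(h)\coloneqq\psi(B_hh).
\]
By linear programming duality, the second part of Assumption~\ref{Ass} says that
\begin{equation}\label{Eq:penalty}
 \varphi(x,h)=\min_{y\in Y}\ c^\top y+\psi(B_xx+B_hh+b_0-By).
\end{equation}
In particular, $\varphi$ is finite and continuous in $h$.

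To compare approximations, we call any convex set $C$ of points $(x,t,z,z')$ with $t\in\R$ and $z\in\R^N$ a \emph{single-level formulation with $N$ integer variables}. The dimension of $z'$ and the description of $C$ are unrestricted. The formulation has \emph{error at most $\delta$} if its value function
\[
 \hat F(x)\coloneqq\inf\{t:(x,t,z,z')\in C,\ z\in\Z^N\}
\]
satisfies $F\le\hat F\le F+\delta$ on $\Xcal$. In that case, for every $G$, minimizing $G+\hat F$ gives an upper bound within $\delta$ of \eqref{Prob:ARO}, and every minimizer is $\delta$-optimal for \eqref{Prob:ARO}.

Next, we recall the relaxation of \cite{KLR23}. Each product $h_i\beta_j$ is replaced by a variable $\kappa_{ij}$ subject to the four McCormick inequalities. We collect $h$, $\kappa$ and any slack variables of $\Omega$ in a vector $\zeta$, and write these inequalities together with $h\in\Omega$ and $\beta\in\Bcal$ as
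\[
 \Rcal=\{(\beta,\zeta):R_\beta\beta+R_\zeta\zeta\le b_R\}.
\]
Define $f$ by $f^\top\zeta=\sum_{i,j}(B_h)_{ji}\kappa_{ij}$. We need only two properties.
\begin{enumerate}
 \item[(R1)] For all $h\in\Omega$ and $\beta\in\Bcal$ there is a $\zeta$ with $(\beta,\zeta)\in\Rcal$ and $f^\top\zeta=\beta^\top B_hh$.
 \item[(R2)] The system contains the rows $\beta\le\beta^+$ and $-\beta\le-\beta^-$.
\end{enumerate}
Relaxing \eqref{Prob:dual} in this way, dualizing, and releasing the binary variables yields the MIP of \cite[Theorem~2]{KLR23}. In the present notation it minimizes $G+\FMC$, where
\[
 \FMC(x)\coloneqq\min\{c^\top y+b_R^\top u:\ By+R_\beta^\top u=B_xx+b_0,\ R_\zeta^\top u=f,\ u\ge0,\ y\in Y\}.
\]

We say that scenarios $h^1,\dots,h^K\in\Omega$ form a \emph{$\rho$-cover} if every $h\in\Omega$ has an index $k$ with $\sigma(h-h^k)\le\rho$. For such $h$ and $k$, the inequality $f^\top\zeta\le\beta^\top B_hh^k+\rho$ holds at the points in (R1) for all $\beta\in\Bcal$. We add it to the $k$-th copy of $\Rcal$ and call its multiplier $\lambda_k$. This leads to the first theorem.

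\begin{theorem}\label{Thm:MIP}
Let Assumption~\ref{Ass} hold and let $h^1,\dots,h^K$ be a $\rho$-cover. Consider the MIP
\begin{subequations}\label{Prob:MIP}
\begin{align}
 \min\ & G(x)+t\\
 \st\ & t\ge c^\top y^k+b_R^\top u^k+\rho\lambda_k &&\text{for every }k\in[K],\label{Constr:t}\\
 & By^k+R_\beta^\top u^k=B_xx+b_0+\lambda_kB_hh^k &&\text{for every }k\in[K],\label{Constr:beta}\\
 & R_\zeta^\top u^k=(1-\lambda_k)f &&\text{for every }k\in[K],\label{Constr:zeta}\\
 & y^k\in Y,\quad u^k\ge0,\quad\lambda_k\ge0 &&\text{for every }k\in[K],\\
 & x\in\Xcal,
\end{align}
\end{subequations}
which has $Kl$ binary variables. Its value function $\hat F$ satisfies
\[
 F(x)\le\hat F(x)\le\min\{\FMC(x),\,F(x)+\rho\}\qquad\text{for every }x\in\Xcal .
\]
\end{theorem}

\begin{proof}
Take a feasible point of \eqref{Prob:MIP} and $h\in\Omega$, and choose $k$ with $\sigma(h-h^k)\le\rho$. For $\beta\in\Bcal$ let $\zeta$ be as in (R1). By \eqref{Constr:beta} and \eqref{Constr:zeta},
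\begin{align*}
 b_R^\top u^k&\ge\beta^\top R_\beta^\top u^k+\zeta^\top R_\zeta^\top u^k\\
 &=\beta^\top(B_xx+B_hh+b_0-By^k)-\lambda_k\beta^\top B_h(h-h^k)\\
 &\ge\beta^\top(B_xx+B_hh+b_0-By^k)-\lambda_k\rho .
\end{align*}
We maximize over $\beta$ and use \eqref{Constr:t} and \eqref{Eq:penalty} to get $t\ge\varphi(x,h)$. Hence $\hat F\ge F$.

Setting all $\lambda_k=0$ and using the same $(y,u)$ in every copy shows $\hat F\le\FMC$.

Finally, set all $\lambda_k=1$. Let $y^k$ attain \eqref{Eq:penalty} at $h^k$, and put $w=B_xx+B_hh^k+b_0-By^k$. Let $u^k$ equal $w_+$ and $w_-$ on the two groups of rows in (R2), and zero elsewhere. Then $R_\beta^\top u^k=w$, $R_\zeta^\top u^k=0$ and $b_R^\top u^k=\psi(w)$. Thus $t=\max_k\varphi(x,h^k)+\rho\le F(x)+\rho$ is feasible.
\end{proof}

Since only (R1) and (R2) were used, $\Rcal$ may be replaced by any stronger polyhedral relaxation with these properties, and \eqref{Prob:MIP} is then at least as tight as that relaxation.

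\begin{remark}
The proof of Theorem~2 in the arXiv version of \cite{KLR23} also asserts that nothing is lost by fixing the binary variables before $h$ is revealed. This fails in general. We have $\max_{h\in[0,1]}\min_{z\in\{0,1\}}|h-z|=1/2$, whereas the opposite order gives $1$. The upper bound stated in that theorem is not affected.
\end{remark}

It remains to choose the scenarios. We define the \emph{coupling matrix} $M$ by
\[
 M_{ji}\coloneqq\tfrac14(\beta_j^+-\beta_j^-)\,(B_h)_{ji}\,(h_i^+-h_i^-),
\]
delete its zero rows and columns, and denote the remaining format by $m\times n$. The largest error of the McCormick envelope of the term $(B_h)_{ji}h_i\beta_j$ is $|M_{ji}|$, so $\Delta\coloneqq\sum_{i,j}|M_{ji}|$ is the total McCormick gap. For $h\in\Omega$ define $v(h)\in[-1,1]^n$ by $v_i(h)=(2h_i-h_i^+-h_i^-)/(h_i^+-h_i^-)$. With $a\coloneqq\frac12B_h^\top(\beta^-+\beta^+)$ we have
\begin{equation}\label{Eq:sigma}
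 \sigma(h-h')=a^\top(h-h')+\|M(v(h)-v(h'))\|_1\qquad\text{for }h,h'\in\Omega .
\end{equation}
For positive vectors $p\in\R^m$ and $q\in\R^n$ write $P=\diag(p)$ and $Q=\diag(q)$. Let $s_1\ge\dots\ge s_{\bar r}$ be the singular values of $P^{-1/2}MQ^{-1/2}$, where $\bar r=\min\{m,n\}$. We set
\begin{equation}\label{Eq:gamma}
 \Gamma_K(p,q)\coloneqq\max_{1\le d\le\bar r}\Big(\frac{s_1\cdots s_d}{K}\Big)^{1/d},\qquad
 \gamma_K(M)\coloneqq\inf\Big\{\Gamma_K(p,q):\ p,q>0,\ \sum_jp_j=\sum_iq_i=1\Big\},
\end{equation}
and $\gamma_K(0)\coloneqq0$. For $M\ne0$ we have $\gamma_K(M)\ge\max_{i,j}|M_{ji}|/K>0$. Below, $\|\cdot\|$ is the Euclidean or spectral norm and $\Ball^d$ is the Euclidean unit ball. We can now state the main result.

\begin{theorem}\label{Thm:main}
Let $K\ge1$ be an integer.
\begin{enumerate}
 \item[(a)] Let \eqref{Prob:ARO} be weakly connected with rational data, and let Assumption~\ref{Ass} hold. In time polynomial in $K$ and the input size one can construct a MIP of the form \eqref{Prob:MIP}, with $Kl$ binary variables, such that
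 \[
  F(x)\le\hat F(x)\le\min\{\FMC(x),\,F(x)+20\,\gamma_K(M)\}\qquad\text{for every }x\in\Xcal .
 \]
 \item[(b)] For every $M\ne0$ and all sufficiently large $l$, there is a weakly connected instance with coupling matrix $M$ and $l$ binary adjustments, satisfying Assumption~\ref{Ass}, for which no single-level formulation with at most $Kl$ integer variables has error at most $\gamma_K(M)/85$.
\end{enumerate}
\end{theorem}

Part (b) is proved in Section~\ref{Sec:opt}. For part (a) we use two standard algorithmic facts. First, the singular values of a rational matrix can be compared with a rational number, and a singular value decomposition can be approximated to any number of digits, in polynomial time. Second, a Lipschitz convex function that can be evaluated to any precision in polynomial time can be minimized over a box, up to a prescribed additive error, in polynomial time \cite[Section~4.3]{GLS88}.

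\begin{proof}[Proof of Theorem~\ref{Thm:main}(a)]
By Theorem~\ref{Thm:MIP} it suffices to compute a number $\rho\le20\gamma_K(M)$ and a $\rho$-cover with at most $K$ scenarios, since scenarios may be repeated. If $M=0$, a maximizer of $a^\top h$ over $\Omega$ is a $0$-cover by \eqref{Eq:sigma}. Let $M\neq0$.

\emph{Step 1: Scaling.} Write $p_j=e^{\xi_j}/\sum_{j'}e^{\xi_{j'}}$ and $q_i=e^{\eta_i}/\sum_{i'}e^{\eta_{i'}}$. The product of the $d$ largest singular values of a matrix is the norm of its $d$-th compound matrix. Therefore
\[
 \ln\Gamma_K(p,q)=\tfrac12\ln\sum_je^{\xi_j}+\tfrac12\ln\sum_ie^{\eta_i}
 +\max_{d\le\rk M}\tfrac1d\big(\ln\|E_dC_dE_d'\|-\ln K\big),
\]
where $C_d$ is the $d$-th compound matrix of $M$, and $E_d,E_d'$ are positive diagonal matrices whose logarithms are linear in $(\xi,\eta)$. For any matrix $C$ and positive diagonal $E,E'$, the number $\|E^{1/2}C(E')^{1/2}\|^2$ is the spectral radius of $C^\top ECE'$, and hence at most $\|C\|\,\|ECE'\|$. This shows that $\ln\|E_dC_dE_d'\|$ is midpoint convex. Thus $\ln\Gamma_K$ is convex in $(\xi,\eta)$. It is also $2$-Lipschitz in the maximum norm.

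Replacing $p_j$ by $0.99p_j+0.01/m$ and $q_i$ by $0.99q_i+0.01/n$ increases each singular value by a factor of at most $1/0.99$. At this cost we may restrict all $\xi_j,\eta_i$ to $[-\lceil\ln(100mn)\rceil,0]$. We minimize $\ln\Gamma_K$ over this box up to an error of $0.01$, and round each $\sqrt{p_j}$ and $\sqrt{q_i}$ down to a rational number with relative error at most $0.001$. This gives positive $p,q$ with rational square roots and a rational $g$ such that
\[
 \sum_jp_j\le1,\qquad\sum_iq_i\le1,\qquad\Gamma_K(p,q)\le g\le1.04\,\gamma_K(M).
\]
For the rest of the proof, $s_r$ denotes the $r$-th singular value of the rational matrix $T\coloneqq g^{-1}P^{-1/2}MQ^{-1/2}$. Then $s_1\cdots s_d\le K$ for all $d$. The affine map $w(h)\coloneqq Q^{1/2}v(h)$ sends $\Omega$ into $\Ball^n$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{Eq:CS}
 \|M(v(h)-v(h'))\|_1\le g\,\|T(w(h)-w(h'))\| .
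\end{equation}

\emph{Step 2: A grid.} Let $d$ be the number of indices with $s_r\ge7$. If $d=0$, a maximizer of $a^\top h$ over $\Omega$ is a $14g$-cover by \eqref{Eq:sigma} and \eqref{Eq:CS}, and we are done. Otherwise, let $H_0\in\R^{d\times n}$ have as its $r$-th row $s_r$ times the $r$-th right singular vector of $T$. Then
\begin{equation}\label{Eq:tail}
 \|Tw\|^2\le\|H_0w\|^2+49\|w\|^2\qquad\text{for all }w\in\R^n .
\end{equation}
The set $\Ecal\coloneqq H_0\Ball^n$ is the axis-parallel ellipsoid with semi-axes $s_1,\dots,s_d$, and it contains $7\Ball^d$. We compute
\begin{itemize}
 \item a rational matrix $H$ with $\|H-H_0\|\le0.1$,
 \item an axis-parallel ellipsoid $\Ecal'$, centered at $0$ and with rational semi-axes, with $\Ecal\subseteq\Ecal'\subseteq1.01\,\Ecal$,
 \item a rational number $\ell$ with $12.4\le\ell\sqrt d\le12.8$.
\end{itemize}
Among the cubes $\ell z+[-\ell/2,\ell/2]^d$, $z\in\Z^d$, we retain those whose center lies in $2\Ecal'$. Every point of a cube is within distance $6.4$ of its center. If a cube contains $Hw(h)$ for some $h\in\Omega$, its center lies in $\Ecal+6.5\,\Ball^d\subseteq2\Ecal'$, so it is retained. All retained cubes lie in $2.02\,\Ecal+6.4\,\Ball^d\subseteq3\Ecal$. As $\vol\Ball^d\le(2\pi e/d)^{d/2}$ and $3\sqrt{2\pi e}<12.4$, their number is at most
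\[
 \frac{\vol(3\Ecal)}{\ell^d}\le\Big(\frac{3\sqrt{2\pi e}}{12.4}\Big)^d s_1\cdots s_d\le K .
\]
A retained $z$ stays retained when one of its entries is decreased in absolute value. Hence the retained cubes can be listed coordinate by coordinate in polynomial time.

\emph{Step 3: The scenarios.} For each retained cube, we maximize $a^\top h$ over those $h\in\Omega$ for which $Hw(h)$ lies in the cube. These are linear programs, and their feasible sets cover $\Omega$. We take one optimal solution $h^k$ from each feasible program. If $h$ is feasible for the $k$-th program, then
\[
 a^\top(h-h^k)\le0,\qquad\|w(h)-w(h^k)\|\le2,\qquad\|H_0(w(h)-w(h^k))\|\le12.8+0.2=13 .
\]
By \eqref{Eq:sigma}, \eqref{Eq:CS} and \eqref{Eq:tail}, $\sigma(h-h^k)\le g\sqrt{13^2+14^2}$. So we may take $\rho\coloneqq19.2\,g\le20\gamma_K(M)$.
\end{proof}

Particular choices of $p$ and $q$ give explicit rates.

\begin{coroll}\label{Cor:rates}
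Let $M\ne0$. The MIP in Theorem~\ref{Thm:main}(a) has error at most
\[
 20\,\Delta\,K^{-1/\rk M},\qquad\text{and, for }K\ge2,\text{ at most}\qquad\frac{20\sqrt{mn}\,\|M\|_F}{\sqrt{2e\ln K}} .
\]
\end{coroll}

\begin{proof}
Take $p_j=\sum_i|M_{ji}|/\Delta$ and $q_i=\sum_j|M_{ji}|/\Delta$. By the Cauchy--Schwarz inequality, $|\xi^\top Mv|\le\Delta\|P^{1/2}\xi\|\,\|Q^{1/2}v\|$ for all $\xi,v$. So $s_1\le\Delta$ in \eqref{Eq:gamma}, and the terms with $d>\rk M$ vanish. This proves the first bound. For uniform $p$ and $q$, the inequality of arithmetic and geometric means gives $(s_1\cdots s_d)^{2/d}\le mn\|M\|_F^2/d$. The second bound follows from $K^{-2/d}/d\le1/(2e\ln K)$.
\end{proof}

The rank of $M$ is at most the number of dual variables with $\beta_j^-<\beta_j^+$, however many parameters are uncertain. If $M$ is dense, in the sense that $|M_{ji}|\le C\Delta/(mn)$ for all $i,j$, then $K=\exp(O(C/\epsilon^2))$ copies give the error $\epsilon\Delta$ in every dimension.

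\begin{remark}\label{Rem:example}
The gain over the McCormick MIP is unbounded already for $K=1$. Given $M$, let $\Omega=[h^-,h^+]=[-1,1]^n$ and
\begin{equation}\label{Eq:canonical}
 B_h=\begin{pmatrix}2M\\-\mathbf 1^\top M\end{pmatrix},\qquad\Bcal=[0,1]^m\times\{1\}.
\end{equation}
These data have coupling matrix $M$ and $a=0$. Let the third level minimize $\mathbf 1^\top y$ subject to $y\ge B_hh$, $y_1,\dots,y_m\ge0$ and large box constraints. Assumption~\ref{Ass} holds and $\varphi=\|Mh\|_1$. The McCormick inequalities admit $h=0$, $\beta_j=\frac12$ and $\kappa_{ij}=\frac12\operatorname{sign}M_{ji}$ for $j\le m$, so $\FMC\ge\Delta$ by weak duality. For a Hadamard matrix of order $n$, the McCormick error is therefore at least $n^2-n^{3/2}$, while uniform weights give $\gamma_1(M)\le n^{3/2}$. Gaps of order $\sqrt n$ for McCormick relaxations are known from \cite{Bol17}.
\end{remark}

\section{Optimality of the MIP approach}\label{Sec:opt}

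We first show that no formulation has a better worst-case error than \eqref{Prob:MIP} with the best cover, and then estimate that cover from below. We refer to $\Dcal=(\Omega,h^\pm,B_h,\beta^\pm)$ as the \emph{uncertainty data} of an instance. Zero rows of $B_h$ and their bounds are disregarded. The data determine $\sigma$, $M$ and
\[
 \rho_K(\Dcal)\coloneqq\min_{h^1,\dots,h^K\in\Omega}\ \max_{h\in\Omega}\ \min_{k\in[K]}\sigma(h-h^k).
\]
The minimum exists by compactness. Inserting a maximizer of $a^\top h$ in \eqref{Eq:sigma} shows $\rho_K(\Dcal)\ge0$.

\begin{theorem}\label{Thm:lower}
Let $\Dcal$ and $K$ be arbitrary and let $0\le\delta<\rho_K(\Dcal)$. There is an $l_0$ with the following property. For every $l\ge2l_0$ there is a weakly connected instance with uncertainty data $\Dcal$ and $l$ binary adjustments, satisfying Assumption~\ref{Ass}, for which every single-level formulation with error at most $\delta$ has at least $(K+1)(l-l_0)$ integer variables.

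Consequently, the smallest error that $Kl$ integer variables can guarantee on all instances with data $\Dcal$ is exactly $\rho_K(\Dcal)$, and \eqref{Prob:MIP} attains it.
\end{theorem}

\begin{proof}
Write $\rho_K=\rho_K(\Dcal)$. As $\sigma$ is continuous and $\sigma(0)=0$, there are $l_0\ge1$ and points $\bar h^\nu\in\Omega$, indexed by $\nu\in\{0,1\}^{l_0}$, with
\begin{equation}\label{Eq:finenet}
 \max_{h\in\Omega}\min_\nu\sigma(h-\bar h^\nu)<\rho_K-\delta .
\end{equation}
In particular $2^{l_0}>K$. Choose $L,\Lambda>0$ such that $\|B_h(h-h')\|_\infty\le L$ and $\Lambda/2+\sigma(h-h')\ge\rho_K$ for all $h,h'\in\Omega$. Put $l'=l-l_0\ge l_0$.

\emph{The instance.} The first-level variable $x$ consists of one block $x^\nu\in[0,1]^{l'}$ for each $\nu$. The third level has binary variables $s\in\{0,1\}^{l_0}$ and $\chi\in\{0,1\}^{l'}$ and reads
\begin{subequations}
\begin{align}
 \min\ &(\beta^+)^\top y^+-(\beta^-)^\top y^-+\Lambda y_0\\
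 \st\ &\pi\ge0,\quad\textstyle\sum_\nu\pi_\nu=1,\quad\sum_\nu\pi_\nu\nu=s,\quad0\le y^\pm\le L\mathbf 1,\quad0\le y_0\le1,\label{Constr:lbY}\\
 &y^+-y^-+\textstyle\sum_\nu\pi_\nu B_h\bar h^\nu\ge B_hh,\label{Constr:lbh}\\
 &y_0\ge\pm(x_i^\nu-\chi_i)-1+\pi_\nu\qquad\text{for all }\nu,\ i\in[l']\text{ and both signs}.\label{Constr:lbx}
\end{align}
\end{subequations}
The set $Y$ is given by \eqref{Constr:lbY}. The rows \eqref{Constr:lbh} have the dual bounds $\beta^\pm$. The rows \eqref{Constr:lbx}, which do not contain $h$, have the dual bounds $[0,\Lambda]$.

Fix $(s,\chi)$. Since $s$ is a vertex of the cube, \eqref{Constr:lbY} forces $\pi_s=1$. Let $w=B_h(h-\bar h^s)$. By subadditivity of $\psi$,
\[
 (\beta^+)^\top y^+-(\beta^-)^\top y^-+\psi(w-y^++y^-)\ge\psi(y^+-y^-)+\psi(w-y^++y^-)\ge\psi(w).
\]
Likewise, $y_0$ plus the total violation of \eqref{Constr:lbx} is at least $\|x^s-\chi\|_\infty$. So the penalized objective in \eqref{Eq:penalty} is at least $\psi(w)+\Lambda\|x^s-\chi\|_\infty$. The same holds for the original objective at feasible points, where the penalty is nonpositive. Both bounds are attained at the feasible point $y^\pm=w_\pm$, $y_0=\|x^s-\chi\|_\infty$. Hence Assumption~\ref{Ass} holds, even for each binary assignment separately, and
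\begin{equation}\label{Eq:lbvalue}
 \varphi(x,h)=\min_\nu\ \min_{\chi\in\{0,1\}^{l'}}\ \sigma(h-\bar h^\nu)+\Lambda\|x^\nu-\chi\|_\infty .
\end{equation}

\emph{Midpoints.} By \eqref{Eq:finenet} and \eqref{Eq:lbvalue}, every binary $x$ has $F(x)<\rho_K-\delta$. Let $x,x'$ be binary and agree in at most $K$ blocks, and let $\bar x$ be their midpoint. By the definition of $\rho_K$, some $h\in\Omega$ satisfies $\sigma(h-\bar h^\nu)\ge\rho_K$ for all blocks $\nu$ in which they agree. Every other block of $\bar x$ has an entry $1/2$, so its term in \eqref{Eq:lbvalue} is at least $\rho_K$ by the choice of $\Lambda$. Thus $F(\bar x)\ge\rho_K$.

\emph{Counting.} We use a Reed--Solomon code \cite{RS60}. Identify $\{0,1\}^{l'}$ with the field of order $2^{l'}$ and assign distinct field elements to the $2^{l_0}$ blocks. Evaluating the polynomials of degree at most $K$ at these elements gives $2^{(K+1)l'}$ binary points $x$, any two of which agree in at most $K$ blocks.

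Let $C$ be a formulation with $N$ integer variables and error at most $\delta$. For each of these points $x$, choose $(x,t,z,z')\in C$ with $z\in\Z^N$ and $t<\rho_K$. Suppose that two of the vectors $z$ are congruent modulo $2$. The midpoint of the two chosen points then lies in $C$ and has an integral $z$-part. This gives $\hat F(\bar x)<\rho_K\le F(\bar x)$, a contradiction. Therefore $2^N\ge2^{(K+1)l'}$.

The last assertion follows from Theorem~\ref{Thm:MIP}, because $(K+1)(l-l_0)>Kl$ for $l>(K+1)l_0$.
\end{proof}

As a first consequence, the sufficient condition $\beta^-=\beta^+$ for exactness in \cite{KLR23} can be replaced by a necessary and sufficient condition on the uncertainty data.

\begin{coroll}\label{Cor:exact}
Suppose that one scenario $h^*$ maximizes $\beta^\top B_hh$ over $\Omega$ for all $\beta\in\Bcal$. Then \eqref{Prob:MIP} with $K=1$, $h^1=h^*$ and $\rho=0$ is exact. If there is no such scenario, then for every $K$ some instance with the same uncertainty data has no exact single-level formulation with $Kl$ integer variables.
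\end{coroll}

\begin{proof}
The scenario $h^*$ is a $0$-cover, which gives the first claim. By Theorem~\ref{Thm:lower}, it remains to show that any $0$-cover $h^1,\dots,h^K$ contains such a scenario.

Let $L_h$ be the function $\beta\mapsto\beta^\top B_hh$ on $\Bcal$. Take $\beta$ in the relative interior $\Bcal_0$ of $\Bcal$ and a maximizer $h$ of $L_h(\beta)$. For some $k$, the affine function $L_{h^k}-L_h$ is nonnegative on $\Bcal$. It vanishes at $\beta$, so it is zero. Thus the functions $L_h$ of the maximizers at $\beta$ form a finite convex set, which is a single function. The relatively closed sets $\{\beta\in\Bcal_0:h^k\text{ is a maximizer at }\beta\}$ therefore cover $\Bcal_0$ and are pairwise equal or disjoint. As $\Bcal_0$ is connected, one of them equals $\Bcal_0$. By continuity, the corresponding $h^k$ is a maximizer on all of $\Bcal$.
\end{proof}

For the data \eqref{Eq:canonical}, identity \eqref{Eq:sigma} shows that $\rho_K(\Dcal)$ equals the covering radius
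\[
 \varepsilon_K(M)\coloneqq\min_{v^1,\dots,v^K\in[-1,1]^n}\ \max_{v\in[-1,1]^n}\ \min_{k\in[K]}\|M(v-v^k)\|_1 .
\]
We bound it from below with the help of two lemmas. The first finds a scaling in which the leading singular vectors are spread in proportion to the weights. It is a two-sided analogue of the change of density of Lewis \cite{Lew78}.

\begin{lemma}\label{Lem:scaling}
Let $M\in\R^{m\times n}$ have no zero row or column. There are positive probability vectors $p,q$, a singular value decomposition $P^{-1/2}MQ^{-1/2}=U\Sigma V^\top$ with $\Sigma=\diag(s_1,\dots,s_{\bar r})$, and weights $\omega\in[0,1]^{\bar r}$ with the following properties. We have $\omega_r=1$ if $s_r>1$ and $\omega_r=0$ if $s_r<1$. With $\bar\omega=\sum_r\omega_r$,
\begin{equation}\label{Eq:balance}
 \sum_r\omega_rU_{jr}^2=\bar\omega p_j\quad\text{for all }j,\qquad
 \sum_r\omega_rV_{ir}^2=\bar\omega q_i\quad\text{for all }i .
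\end{equation}
\end{lemma}

\begin{proof}
Write $T=P^{-1/2}MQ^{-1/2}$. For an integer $\nu\ge1$, consider the smooth function
\[
 \Phi_\nu(p,q)=\frac1\nu\ln\det\big(\mathrm{Id}+(T^\top T)^\nu\big)=\frac1\nu\sum_r\ln(1+s_r^{2\nu})
\]
on pairs of positive probability vectors. At the uniform weights, $\Phi_\nu\le\Phi_1\eqqcolon C_0$. Everywhere, $e^{\Phi_\nu}\ge s_1^2\ge M_{ji}^2/(p_jq_i)$ for all $i,j$. Since $M$ has no zero row or column, all weights are bounded away from zero on $\{\Phi_\nu\le C_0\}$, uniformly in $\nu$. So each $\Phi_\nu$ has a minimizer, and these minimizers lie in one compact set of positive vectors.

Let $\mathbf e_j$ be the $j$-th unit vector. From $p_j\,\partial(T^\top T)/\partial p_j=-T^\top\mathbf e_j\mathbf e_j^\top T$ we get
\[
 p_j\frac{\partial\Phi_\nu}{\partial p_j}
 =-\mathbf e_j^\top T\big(\mathrm{Id}+(T^\top T)^\nu\big)^{-1}(T^\top T)^{\nu-1}T^\top\mathbf e_j
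 =-\sum_r\frac{s_r^{2\nu}}{1+s_r^{2\nu}}\,U_{jr}^2 .
\]
At a minimizer, $\partial\Phi_\nu/\partial p_j$ does not depend on $j$. Summing over $j$ identifies its value and gives the first identity in \eqref{Eq:balance} with $\omega_r=s_r^{2\nu}/(1+s_r^{2\nu})$. The second follows by transposition. Now let $\nu\to\infty$ along a subsequence on which $p,q,U,\Sigma,V$ and $\omega$ converge.
\end{proof}

The second lemma shows that the points of a cube that are close to a well-spread subspace have a large projection onto it. Its proof combines a truncation, as in standard proofs of Grothendieck's inequality, with the transport argument and determinant inequality of Ball and Barthe, see \cite{Bar98}. We write $\vr(Z)=(\vol Z/\vol\Ball^d)^{1/d}$ for $Z\subseteq\R^d$.

\begin{lemma}\label{Lem:volume}
Let $U\in\R^{m\times d}$ have orthonormal columns and rows $u_j^\top$, let $p$ be a positive probability vector, and let $\theta>0$. Put
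\[
 \mu(U,p)\coloneqq\frac1{d^2}\sum_j\frac{\|u_j\|^4}{p_j},\qquad
 S(U,p)\coloneqq\Big\{\xi\in[-1,1]^m:\|(\mathrm{Id}-UU^\top)P^{1/2}\xi\|\le\frac\theta2\Big\}.
\]
Then $Z(U,p)\coloneqq U^\top P^{1/2}S(U,p)$ is an origin-symmetric convex body, and with $\mu=\mu(U,p)$,
\[
 \vr(Z(U,p))\ge\sqrt\theta\,(3\mu)^{-1/4}e^{-\theta\sqrt\mu}.
\]
\end{lemma}

\begin{proof}
The set $Z(U,p)$ is compact, convex and symmetric, so only the volume bound needs proof. For $g\in\R^d$ put $t_j=u_j^\top g/\sqrt{p_j}$, so that $P^{1/2}t=Ug$, and let $\Gcal=\{g:\sum_jp_jt_j^4\le\theta^2\}$. If $g$ is uniform on the unit sphere, then $\E(u_j^\top g)^4=3\|u_j\|^4/(d(d+2))$, and so $\E\sum_jp_jt_j^4\le3\mu$. Polar coordinates and Jensen's inequality give
\begin{equation}\label{Eq:volG}
 \vr(\Gcal)^d=\E\Big(\frac{\theta^2}{\sum_jp_jt_j^4}\Big)^{d/4}\ge\Big(\frac{\theta^2}{3\mu}\Big)^{d/4}.
\end{equation}

Set $\xi_j=\tanh t_j$. We have $|t_j-\xi_j|=\int_0^{|t_j|}\tanh^2\tau\,d\tau\le t_j^2/2$. For $g\in\Gcal$, therefore,
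\[
 \|(\mathrm{Id}-UU^\top)P^{1/2}\xi\|=\|(\mathrm{Id}-UU^\top)P^{1/2}(\xi-t)\|
 \le\tfrac12\Big(\sum_jp_jt_j^4\Big)^{1/2}\le\frac\theta2 .
\]
So $\Psi(g)\coloneqq U^\top P^{1/2}\xi$ maps $\Gcal$ into $Z(U,p)$. This map is the gradient of $\sum_jp_j\ln\cosh t_j$. Its Jacobian is $\sum_jc_ju_ju_j^\top$ with $c_j=\cosh^{-2}t_j\ge e^{-t_j^2}$. The Jacobian is positive definite, so $\Psi$ is injective.

For a $d$-element set $L\subseteq[m]$, let $U_L$ be the corresponding square submatrix of $U$. The Cauchy--Binet formula gives $\sum_L\det(U_L)^2=1$ and $\sum_{L\ni j}\det(U_L)^2=1-\det(\mathrm{Id}-u_ju_j^\top)=\|u_j\|^2$. By the same formula and the weighted inequality of arithmetic and geometric means,
\[
 \det\sum_jc_ju_ju_j^\top=\sum_L\det(U_L)^2\prod_{j\in L}c_j\ge\prod_jc_j^{\|u_j\|^2}
 \ge\exp\Big(-\sum_j\|u_j\|^2t_j^2\Big).
\]
On $\Gcal$, the Cauchy--Schwarz inequality bounds the last sum by $d\theta\sqrt\mu$. Hence $\vol Z(U,p)\ge e^{-d\theta\sqrt\mu}\vol\Gcal$, and \eqref{Eq:volG} completes the proof.
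\end{proof}

\begin{theorem}\label{Thm:Groth}
For every real matrix $M$ and every integer $K\ge1$, we have $\varepsilon_K(M)\ge\gamma_K(M)/84$.
\end{theorem}

\begin{proof}
Zero rows and columns do not affect $\varepsilon_K$, and both sides are positively homogeneous in $M$. So it suffices to show that $\gamma_K(M)>1$ implies $\varepsilon\coloneqq\varepsilon_K(M)\ge1/84$. Take $p,q,U,\Sigma,V,\omega$ from Lemma~\ref{Lem:scaling}. Since $\Gamma_K(p,q)>1$,
\begin{equation}\label{Eq:prod}
 \prod_r\max\{1,s_r\}>K .
\end{equation}
In particular $s_1>1$. Hence $d\coloneqq\lfloor\bar\omega\rfloor\ge1$ and $\bar\omega\le2d$.

\emph{Step 1: Rounding the weights to a subspace.} At most $d$ singular values exceed $1$. By decreasing weights that belong to singular values equal to $1$, we obtain $0\le\omega'\le\omega$ with $\sum_r\omega_r'=d$. By Horn's theorem \cite{Hor54}, every vector in $[0,1]^{\bar r}$ with integer sum $d$ is the diagonal of an orthogonal projection of rank $d$. So there is a matrix in $\R^{\bar r\times d}$ with orthonormal columns whose rows $w_r^\top$ satisfy $\|w_r\|^2=\omega_r'$. Multiply its rows by independent uniform random signs, call the result $W$, and put $\hat U=UW$ and $\hat V=VW$. Both matrices have orthonormal columns.

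The $j$-th row of $\hat U$ is $\hat u_j=\sum_r\pm U_{jr}w_r$. By \eqref{Eq:balance}, $\E\|\hat u_j\|^2=\sum_r\omega_r'U_{jr}^2\le2dp_j$. For arbitrary vectors $a_r$,
\[
 \E\Big\|\sum_r\pm a_r\Big\|^4=\Big(\sum_r\|a_r\|^2\Big)^2+2\sum_{r\ne r'}(a_r^\top a_{r'})^2\le3\Big(\sum_r\|a_r\|^2\Big)^2 .
\]
Thus $\E\|\hat u_j\|^4\le6dp_j\,\E\|\hat u_j\|^2$. As $\sum_j\|\hat u_j\|^2=d$, we get $\E\,\mu(\hat U,p)\le6$, and likewise $\E\,\mu(\hat V,q)\le6$. We fix signs for which $\mu\coloneqq\mu(\hat U,p)$ and $\mu'\coloneqq\mu(\hat V,q)$ satisfy $\mu+\mu'\le12$. Then $\mu\mu'\le36$ and $\sqrt\mu+\sqrt{\mu'}\le\sqrt{24}$. Let $\theta=1/10$, $Z=Z(\hat U,p)$ and $Z'=Z(\hat V,q)$. Lemma~\ref{Lem:volume} yields
\begin{equation}\label{Eq:volprod}
 \vr(Z)\vr(Z')\ge\frac{\theta\,e^{-\theta\sqrt{24}}}{\sqrt{18}}>0.01444 .
\end{equation}

\emph{Step 2: Splitting the matrix.} The projection $\Pi=WW^\top$ has diagonal $\omega'$. It therefore fixes the $r$-th unit vector if $s_r>1$ and annihilates it if $s_r<1$. On the remaining coordinates $\Sigma$ is the identity, so $\Pi$ commutes with $\Sigma$. With $D=W^\top\Sigma W$ and $E=U\Sigma(\mathrm{Id}-\Pi)V^\top$ we obtain
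\[
 P^{-1/2}MQ^{-1/2}=\hat UD\hat V^\top+E,\qquad\hat U^\top E=0,\qquad E\hat V=0,\qquad\|E\|\le1 .
\]
Moreover, $\det D=\prod_r\max\{1,s_r\}>K$ by \eqref{Eq:prod}. As $E=(\mathrm{Id}-\hat U\hat U^\top)E(\mathrm{Id}-\hat V\hat V^\top)$, all $\xi\in S(\hat U,p)$ and $v\in S(\hat V,q)$ satisfy
\begin{equation}\label{Eq:bilinear}
 \big|\xi^\top Mv-(\hat U^\top P^{1/2}\xi)^\top D\,(\hat V^\top Q^{1/2}v)\big|\le\theta^2/4 .
\end{equation}

\emph{Step 3: Comparing volumes.} Let $v^1,\dots,v^K$ attain $\varepsilon$. The compact convex sets
\[
 Z_k=\big\{\hat V^\top Q^{1/2}v:\ v\in S(\hat V,q),\ \|M(v-v^k)\|_1\le\varepsilon\big\},\qquad k\in[K],
\]
cover $Z'$. Choose $k$ with $\vol Z_k\ge\vol(Z')/K$. If $v$ and $v'$ both occur in the definition of $Z_k$, then $\xi^\top M(v-v')\le2\varepsilon$ for all $\xi\in[-1,1]^m$. Applying \eqref{Eq:bilinear} to $v$ and to $v'$ gives
\[
 D(Z_k-Z_k)\subseteq2(\varepsilon+\theta^2/4)\,Z^\circ,
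\]
where $Z^\circ$ is the polar body of $Z$. The Brunn--Minkowski inequality gives $\vr(Z_k-Z_k)\ge2\vr(Z_k)$. The Blaschke--Santal\'o inequality states that $\vr(Z)\vr(Z^\circ)\le1$ for every origin-symmetric convex body $Z$. See \cite{Sch14} for both. It follows that
\[
 \vr(Z')\le\Big(\frac{\det D}K\Big)^{1/d}\vr(Z')\le(\det D)^{1/d}\vr(Z_k)\le\frac{\varepsilon+\theta^2/4}{\vr(Z)} .
\]
By \eqref{Eq:volprod}, $\varepsilon\ge0.01444-0.0025>1/84$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}(b)]
The data $\Dcal$ of Remark~\ref{Rem:example} have coupling matrix $M$, and $\rho_K(\Dcal)=\varepsilon_K(M)>\gamma_K(M)/85$ by Theorem~\ref{Thm:Groth}. Apply Theorem~\ref{Thm:lower} with $\delta=\gamma_K(M)/85$ and any $l>(K+1)l_0$.
\end{proof}

\section{Application to smart converters in power systems}\label{Sec:power}

In the grid model of \cite[Section~3]{KLR23}, the uncertain parameter $h_{i,t}\in[0,P_i^+]$ is the capacity of the renewable generator $i$ in period $t\in T$. The binary adjustments are the charging and discharging modes of the storages in $\mathcal N_S$, so $l=2|\mathcal N_S||T|$. The uncertainty enters only through the rows $-P_{DG_i}^t\ge-h_{i,t}$. As in \cite{KLR23}, all other rows are kept as hard constraints. The set $Y$ then depends on $x$ through linear constraints, and we assume it to be nonempty for $x\in\Xcal$. Theorem~\ref{Thm:MIP} still applies, because its proof treats each $x$ separately.

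\begin{coroll}
Let $\beta_{i,t}^\pm$ be dual bounds for which Assumption~\ref{Ass} holds, and put $m_{i,t}=\frac14(\beta_{i,t}^+-\beta_{i,t}^-)P_i^+$. If $\tau>0$ and $K\ge\prod_{i,t}\max\{1,m_{i,t}/\tau\}$, then the MIP of Theorem~\ref{Thm:main}(a) has $2K|\mathcal N_S||T|$ binary variables and error at most $20\sum_{i,t}\min\{m_{i,t},\tau\}$.
\end{coroll}

\begin{proof}
The coupling matrix is diagonal with entries $-m_{i,t}$. We delete the zero entries and may assume that some remain. Let $\epsilon=\sum_{i,t}\min\{m_{i,t},\tau\}$ and $p_{i,t}=q_{i,t}=\min\{m_{i,t},\tau\}/\epsilon$. The singular values in \eqref{Eq:gamma} are $\epsilon\max\{1,m_{i,t}/\tau\}$. Hence $s_1\cdots s_d\le\epsilon^dK$ for all $d$, and $\gamma_K(M)\le\epsilon$.
\end{proof}

Thus only the generators and periods with $m_{i,t}>\tau$ contribute to the number of copies. The numbers of buses, lines and storages do not enter the error bound.

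\section{Conclusion}\label{Sec:concl}

For weakly connected problems with bounded dual variables, $K$ copies of the McCormick MIP of \cite{KLR23}, each with one additional continuous variable, attain the best worst-case error that $Kl$ integer variables allow for the given uncertainty data. Scenarios computable in polynomial time give the error $20\gamma_K(M)$. For every coupling matrix and every $K$, this is within a universal factor of the best guarantee that depends only on $M$ and $K$.

We have not optimized the constants, and we report no numerical experiments. The lower bounds concern formulations that approximate the worst-case cost on all of $\Xcal$, and instances with many binary adjustments. They do not rule out smaller formulations for a particular objective $G$ or for a third level with special structure.

\end{document}
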